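\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}_n}
\newcommand{\hL}{\widehat{L}_n}
\newcommand{\hp}{\widehat{p}}
\newcommand{\pen}{\mathrm{pen}_n}
\newcommand{\Cp}{C_{\mathrm{pen}}}
\newcommand{\bt}{\bm{\theta}}

\title{An Elementary Proof of Order Selection Consistency for Signature-based Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier built on path signatures requires a choice of truncation order. Zeng and Jiang showed that a penalized logistic risk recovers the optimal order with error probability at most $c_1e^{-c_2n^{1-2\rho}}$, by chaining within each model and summing over all orders. We give a short proof of this theorem, with the same constants and sample size threshold, that uses no uniform convergence. One tangent plane bounds the bias of the minimal empirical risk, whatever the dimension. Two applications of the bounded differences inequality then exclude all wrong orders. The argument also gives a larger exponent and a prefactor of two. An example shows that the existence of a finite optimal order, which the theorem presupposes, is not automatic.
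\end{abstract}

\section{Introduction}

Path signatures turn a multi-dimensional trajectory into a sequence of features on which linear methods can operate \citep{chen1957,lyons2014}. The sequence is infinite and has to be cut at some order $p$. For a $d$-dimensional path about $d^p$ features remain, so the choice of $p$ is a model selection problem among infinitely many nested models of rapidly growing size.

\citet{ferm2022} proposed to make this choice by penalized empirical risk minimization, and proved an exponential bound on the selection error for least squares. \citet{frevent2024} adapted the analysis to spatial regression. \citet{zeng2025} treated logistic regression with scalar covariates. Their central guarantee, Theorem~3.5 (Order Selection Consistency), is the subject of this paper. More recent work on signature regression addresses other questions, such as approximation rates and consistency at a growing order \citep{horvath2026}, or kernel ridge regression \citep{bayer2026}.

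The proof of Zeng and Jiang follows Fermanian's, and we know of no other in the literature. It first compares the empirical and population risks uniformly over each parameter ball, through sub-Gaussian increments, covering numbers and a chaining tail inequality. The resulting bound grows with the dimension. It must therefore be weighed against the penalty at each order, and the error probabilities must then be summed.

The selection rule, however, depends only on the \emph{minimum value} of the empirical risk in each model. For a convex loss, this value is controlled by first-order information at a single point, the population minimizer. We take this idea from stochastic programming, where \citet{guigues2017} used it to construct confidence intervals for optimal values; see also \citet{carmon2023} for its use in learning theory. It suits signatures because the entire signature has a bounded Euclidean norm. The union of all the models can thus be handled as one model.

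This paper makes three contributions.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item We prove the order selection theorem from convexity, the variance of a sample mean, and the bounded differences inequality. Only three empirical minima enter: those at the orders $p^*-1$, $p^*$ and $\infty$, where $p^*$ is the optimal order.
\item The proof yields a sharper bound under a weaker condition on the sample size. We deduce the original statement with its exact constants, and a risk bound as a corollary.
\item We clarify by an example how the existence of $p^*$ relates to the other assumptions.
\end{enumerate}

Section~\ref{sec:path} recalls the one property of signatures that we need. Section~\ref{sec:meth} describes the procedure and states the results, and Section~\ref{sec:disc} compares the methods of proof. The complete proof of the main theorem is Appendix~\ref{app:main}, which does not depend on the other appendices.

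\section{A Brief Reminder on Path Signatures}
\label{sec:path}

\paragraph{Definition.}
Let $\bm X\colon[0,T]\to\mathbb R^d$ be a continuous path of finite Euclidean length $\|\bm X\|_{\mathrm{TV}}$. Its signature $S(\bm X)$ has one coordinate
\[
S^I(\bm X)=\int_{0<t_1<\dots<t_k<T}dX^{i_1}_{t_1}\cdots dX^{i_k}_{t_k}
\]
for each word $I=(i_1,\dots,i_k)$ in the letters $1,\dots,d$. The empty word has coordinate $1$. Truncation at order $p\in\mathbb N=\{0,1,\dots\}$ keeps the $s_d(p)=\sum_{k=0}^pd^k$ words of length at most $p$.

\paragraph{Key Property.}
With $\|\cdot\|$ denoting the $\ell_2$ norm,
\begin{equation}\label{eq:sig}
\|S(\bm X)\|\le e^{\|\bm X\|_{\mathrm{TV}}}.
\end{equation}
This bound is classical \citep[Lemma~5.1]{lyons2014}. The words of length $k$ form the vector $\int d\bm X_{t_1}\otimes\dots\otimes d\bm X_{t_k}$. If $\mu$ is the length measure of the path, the norm of this vector is at most $\mu^{\otimes k}\{t_1<\dots<t_k\}=\|\bm X\|_{\mathrm{TV}}^k/k!$. Summing over $k$ gives \eqref{eq:sig}.

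\section{The Methodology}
\label{sec:meth}

\subsection{The Model}

We work in the setting of \citet{zeng2025}. The data are $n$ independent copies of $(\bm X,\bm z,y)$. Here $\bm X\colon[0,T]\to\mathbb R^{d-1}$ is a continuous path of bounded variation with fixed starting point, $d\ge2$, $\bm z\in\mathbb R^q$, and $y\in\{0,1\}$. The semi-parametric model is
\begin{equation}\label{eq:model}
\Prob(y=1\mid\bm X,\bm z)=\sigma\bigl(F(\bm X)+\bm z^\top\bm\gamma\bigr),
\qquad \sigma(\eta)=(1+e^{-\eta})^{-1},
\end{equation}
with $F$ continuous. We write $\Risk^*$ for its minimal risk under the logistic loss $\ell(y,\eta)=-y\eta+\log(1+e^\eta)$.

Let $\widetilde{\bm X}_t=(\bm X_t,t)$, and collect all the features in $\bm\Phi=(\bm z,S(\widetilde{\bm X}))\in\ell_2$. The population and empirical risks of a coefficient vector are
\[
\Risk(\bt)=\E\,\ell(y,\langle\bt,\bm\Phi\rangle),
\qquad
\hR(\bt)=\frac1n\sum_{i=1}^n\ell(y_i,\langle\bt,\bm\Phi_i\rangle).
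\]
At order $p$ the coefficients range over $B_{p,r}=\{\bt\in\mathbb R^{q+s_d(p)}:\|\bt\|_1\le r\}$, where $r>0$ is fixed. We pad these vectors with zeros, so that the balls are nested subsets of $\ell_2$. Their union $B_{\infty,r}$ is convex. For $p\in\mathbb N\cup\{\infty\}$ put
\[
L(p)=\inf_{\bt\in B_{p,r}}\Risk(\bt),
\qquad
\hL(p)=\inf_{\bt\in B_{p,r}}\hR(\bt).
\]
Both are non-increasing in $p$, and for finite $p$ the infima are attained by compactness. Each $\hL(p)$ is measurable, since the infimum may be taken over rational vectors.

\subsection{Existence of the Optimal Order}

The assumptions of \citet{zeng2025} are the following.
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,nosep]
\item $\|F\|_\infty<C_F$ and $\|\bm\gamma\|_1\le C_{\bm\gamma}$.
\item Almost surely, $\|\bm X\|_{\mathrm{TV}}<C_{\bm X}$ and $\|\bm z\|<C_{\bm z}$.
\item The risk of the truncated model is minimized at a point of $B_{p,r}$.
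\item $\Risk^*\le L(\infty)$.
\end{enumerate}
Their optimal order, and the risk gap just below it, are
\begin{equation}\label{eq:pstar}
p^*=\min\{p\in\mathbb N:L(p)=L(\infty)\},
\qquad
\Delta=L(p^*-1)-L(p^*)>0.
\end{equation}
They write $\widetilde{\Risk}^*$ for $L(p^*)$. If $p^*=0$ we set $\Delta=\infty$.

The order selection theorem and its constants are expressed in terms of $p^*$, so the statement has a meaning only when $p^*$ exists. If (A.3) refers to a joint minimizer over $p$ and $\bt$, existence is immediate. If it is read order by order, existence can fail, although Theorem~3.3 of \citet{zeng2025} asserts it.

\begin{proposition}[No Finite Optimal Order]\label{prop:example}
There is a distribution satisfying \eqref{eq:model}, (A.1), (A.2) and (A.4), with $r=2$, such that for every $p\in\mathbb N$ the minimum of $\Risk$ over $\mathbb R^{q+s_d(p)}$ is attained in $B_{p,r}$, and yet $L(p)>L(\infty)$.
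\end{proposition}

The proof is in Appendix~\ref{app:example}. We therefore mention the existence of $p^*$ explicitly below. This excludes no case in which the original statement is defined.

\subsection{Estimation of the Optimal Order}

Fix $\Cp>0$ and $\rho\in(0,\frac12)$. The estimator is
\[
\hp=\min\Bigl\{\operatorname*{arg\,min}_{p\in\mathbb N}\bigl(\hL(p)+\pen(p,q)\bigr)\Bigr\},
\qquad
\pen(p,q)=\frac{\Cp\sqrt{s_d(p)\,e^q}}{n^\rho}.
\]
It is well defined because $\hL\ge0$ and the penalty tends to infinity with $p$. We let $\widehat{\bt}_p$ be any measurable minimizer of $\hR$ over $B_{p,r}$.

\subsection{Consistency and Convergence of the Risk}

Throughout, we write
\[
C=2(C_{\bm z}+e^{C_{\bm X}+T}),\qquad A=\Cp\sqrt{e^q},\qquad s=s_d(p^*+1),
\]
and we let $\tau_n=A\sqrt s\,n^{-\rho}$ be the penalty at order $p^*+1$. Part~(2) of the next theorem is Theorem~3.5 of \citet{zeng2025}.

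\begin{theorem}[Order Selection Consistency]\label{thm:main}
Suppose that (A.2) holds and that $p^*$ exists.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Let $\kappa=A^2s/(32r^2C^2)$. If
\begin{equation}\label{eq:cond}
\frac{4rC}{\sqrt n}\le\tau_n\le\frac\Delta2,
\end{equation}
then
\[
\Prob(\hp>p^*)\le e^{-\kappa n^{1-2\rho}},
\qquad
\Prob(\hp<p^*)\le e^{-n\Delta^2/(8r^2C^2)}\le e^{-\kappa n^{1-2\rho}}.
\]
\item Let $\tilde\rho=\min(\rho,\frac12-\rho)$, and let $n^*$ be the least positive integer with
\begin{equation}\label{eq:nstar}
(n^*)^{\tilde\rho}\ge\bigl(432\sqrt\pi\,rC+A\bigr)
\left(\frac{2\sqrt{s+q}}{\Delta}+\frac{\sqrt{2s+2q}}{A\sqrt{d^{p^*+1}}}\right).
\end{equation}
Then every $n\ge n^*$ satisfies \eqref{eq:cond}, and
\[
\Prob(\hp\ne p^*)\le c_1e^{-c_2n^{1-2\rho}},
\]
where
\begin{gather*}
c_0=\frac{A^2d^{p^*+1}}{256rC(36rC+1)\,s},
\qquad
c_1=74\sum_{p>0}e^{-c_0s_d(p)}+148p^*,\\
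c_2=\min\left\{c_0,\ \frac{\Delta^2/4}{256rC(36rC+1)}\right\}.
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}
Part~(1) has total prefactor $2$, and its rate satisfies $\kappa\ge288\,s\,c_2$. Assumptions (A.1), (A.3) and (A.4) are not used once $p^*$ is given. Since $n$ is fixed and $A>0$ is arbitrary, part~(1) also shows that any penalty $\lambda_n\sqrt{s_d(p)}$ with $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$ selects $p^*$ with probability tending to one.
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}.}
The empirical risk lies above its tangent plane at a population minimizer. The slope of this plane is a sample mean of bounded vectors, so $\hL(p)$ has bias at most $rC/(2\sqrt n)$, even for $p=\infty$. By monotonicity, selecting too high an order forces $\hL(p^*)-\hL(\infty)$ to be large, and selecting too low an order forces $\hL(p^*-1)-\hL(p^*)$ to be small. One observation moves either difference by at most $rC/n$, so both events have exponentially small probability.

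\begin{corollary}[Risk Convergence]\label{cor:risk}
Under the assumptions of Theorem~\ref{thm:main}, for every $n\ge1$,
\[
0\le\E\,\Risk(\widehat{\bt}_{\hp})-L(p^*)\le\frac{rC}{\sqrt n}+\frac{rC}{2}\,\Prob(\hp\ne p^*).
\]
\end{corollary}

\begin{remark}
Theorem~3.7 of \citet{zeng2025} bounds $|\E\,\Risk(\widehat{\bt}_{\hp})-\Risk^*|$ by $c_3/\sqrt n+c_4e^{-c_2n^{1-2\rho}}$ for $n\ge n^*$, with explicit constants that satisfy $c_3\ge rC$ and $c_4\ge rCc_1$. By the corollary, which is proved in Appendix~\ref{app:risk}, the expected risk converges to $L(p^*)$. Their bound can therefore hold only if $L(p^*)=\Risk^*$, and in that case it follows from ours.
\end{remark}

\section{Discussion}
\label{sec:disc}

\paragraph{Advantages of the Convexity Argument.}
The lemma and four propositions in Appendix~C of \citet{zeng2025} are replaced by one bias estimate and one tail estimate, each a few lines long. No covering number, entropy integral or chaining inequality appears. There is also no sum over the orders: the series in $c_1$ is kept only to reproduce the original statement.

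\paragraph{Other Routes.}
The original proof could also be shortened with Rademacher complexities \citep{bartlett2002}. That route needs symmetrization and the contraction principle, followed by the same variance computation and the same concentration inequality as ours. The tangent plane makes the first two tools unnecessary for order selection. We use them only in Corollary~\ref{cor:risk}, which concerns the minimizer rather than the minimum. The closest antecedent of our two lemmas is Proposition~1 of \citet{guigues2017}, which treats sub-Gaussian convex programs in finite-dimensional normed spaces. Because our loss is bounded, we can concentrate the minimum directly, and we need only a second moment of the gradient.

\paragraph{Limitations and Future Work.}
The proof depends on convexity of the loss and on the bounds in (A.2). We do not claim that the exponent $n^{1-2\rho}$ is optimal, and the curvature of the logistic loss, which we never use, may improve it. We have not revisited the results of \citet{zeng2025} on approximation, the search range or irregular sampling.

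\appendix

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

\begin{proof}
Take $d=2$, $T=1$, $\bm z=0$ and $X_t=Ut$, with $U$ uniform on $[0,1]$. A word of length $k$ in which the letter $1$ occurs $j$ times has signature coordinate $U^j/k!$. The predictors of order $p$ are therefore the variables $h(U)$ with $h\in\mathcal P_p$, the space of polynomials of degree at most $p$. For $h(u)=\sum_{k\le p}b_ku^k/k!$ put $N(h)=\sum_k|b_k|$. Then $|h|\le N(h)$ on $[0,1]$, and $h(U)$ has a coefficient vector of $\ell_1$ norm $N(h)$.

If the true log-odds are $f(U)$, the risk of $h(U)$ is
\[
Q_f(h)=\E\bigl[\log(1+e^{h(U)})-\sigma(f(U))\,h(U)\bigr].
\]
The integrand is uniquely minimized at $h(U)=f(U)$, so $Q_f(h)>Q_f(f)$ for distinct continuous functions $f,h$ on $[0,1]$. By compactness,
\[
\delta_p=\min\bigl\{Q_g(h)-Q_g(g):g,h\in\mathcal P_p,\ N(g)\le1,\ N(h-g)=1\bigr\}>0.
\]
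Choose
\[
a_k=2^{-k-1}\min(1,\delta_0,\dots,\delta_k),
\qquad
f(u)=\sum_{k\ge0}\frac{a_ku^k}{k!},
\]
and let $f_p$ be the partial sum of degree $p$. Then $N(f_p)\le1$, and $|f-f_p|\le\delta_p$ on $[0,1]$. Since $\sigma$ is $\frac14$-Lipschitz, every $h\in\mathcal P_p$ with $N(h-f_p)=1$ satisfies
\[
Q_f(h)-Q_f(f_p)\ge Q_{f_p}(h)-Q_{f_p}(f_p)-\delta_p/4>0.
\]
By convexity, $Q_f(h)>Q_f(f_p)$ also when $N(h-f_p)>1$. Thus $Q_f$ attains its minimum over $\mathcal P_p$ at some $h$ with $N(h)\le2$.

Generate $y$ from \eqref{eq:model} with $\bm\gamma=0$ and $F(X)=f(\min\{1,|X_1|\})$. Then (A.1) and (A.2) hold, and $\Risk^*=Q_f(f)$, which gives (A.4). Every $a_k$ is positive, so $f$ agrees with no polynomial on $[0,1]$, and $L(p)>\Risk^*$ for all finite $p$. Finally, $L(p)\le Q_f(f_p)\to\Risk^*$, so $L(\infty)=\Risk^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the bounded differences inequality \citep{mcdiarmid1989}: if a measurable function $D$ of $n$ independent random variables changes by at most $b$ when any one of them is changed, then
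\begin{equation}\label{eq:mcd}
\Prob(D\ge\E D+x)\le e^{-2x^2/(nb^2)}\qquad(x>0).
\end{equation}

Discard the null set on which (A.2) fails. Since $\|\widetilde{\bm X}\|_{\mathrm{TV}}\le C_{\bm X}+T$, the bound \eqref{eq:sig} gives $\|\bm\Phi\|\le C/2$. For $\bt\in B_{\infty,r}$ we have $\|\bt\|\le r$, and hence $|\langle\bt,\bm\Phi\rangle|\le rC/2$. As $\ell(y,\eta)=\log(1+e^{(1-2y)\eta})$, all the losses lie in one interval of length
\begin{equation}\label{eq:range}
\log(1+e^{rC/2})-\log(1+e^{-rC/2})=rC/2.
\end{equation}

The first lemma uses the linearization idea of \citet{guigues2017}.

\begin{lemma}\label{lem:bias}
For every $p\in\mathbb N\cup\{\infty\}$,
\[
L(p)-\frac{rC}{2\sqrt n}\le\E\hL(p)\le L(p).
\]
\end{lemma}

\begin{proof}
Let $\bm u$ minimize $\Risk$ over $B_{p,r}$. For $p=\infty$, a minimizer over $B_{p^*,r}$ serves, by \eqref{eq:pstar}. The upper bound follows from $\hL(p)\le\hR(\bm u)$.

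The gradient $\widehat{\bm g}=\nabla\hR(\bm u)$ is the average of the i.i.d.\ vectors $(\sigma(\langle\bm u,\bm\Phi_i\rangle)-y_i)\bm\Phi_i$, each of norm at most $C/2$. With $\bm g=\E\widehat{\bm g}$, we therefore have $\E\|\widehat{\bm g}-\bm g\|^2\le C^2/(4n)$.

Let $\bt\in B_{p,r}$. By dominated convergence, $\langle\bm g,\bt-\bm u\rangle$ is the derivative of $\Risk$ at $\bm u$ along the segment to $\bt$. It is nonnegative because $\bm u$ is a minimizer. Convexity of $\hR$ now gives
\begin{align*}
\hR(\bt)&\ge\hR(\bm u)+\langle\widehat{\bm g},\bt-\bm u\rangle
\ge\hR(\bm u)+\langle\widehat{\bm g}-\bm g,\bt-\bm u\rangle\\
&\ge\hR(\bm u)-\langle\widehat{\bm g}-\bm g,\bm u\rangle-r\|\widehat{\bm g}-\bm g\|.
\end{align*}
The last expression does not depend on $\bt$, and its expectation is at least $L(p)-rC/(2\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:tail}
For every $p\in\mathbb N\cup\{\infty\}$ and $t\ge rC/\sqrt n$,
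\[
\Prob\bigl(\hL(p^*)-\hL(p)\ge L(p^*)-L(p)+t\bigr)\le e^{-nt^2/(2r^2C^2)}.
\]
\end{lemma}

\begin{proof}
Let $D=\hL(p^*)-\hL(p)$. Lemma~\ref{lem:bias} gives $\E D\le L(p^*)-L(p)+t/2$. By \eqref{eq:range}, changing one observation moves every $\hR(\bt)$, and hence each infimum, by at most $rC/(2n)$. Apply \eqref{eq:mcd} with $b=rC/n$ and $x=t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:cond} in Steps 1 and 2. The definition of $\hp$ gives
\begin{equation}\label{eq:basic}
\hL(p^*)-\hL(\hp)\ge\pen(\hp,q)-\pen(p^*,q).
\end{equation}

\medskip\noindent\textbf{Step 1: Overestimation.}
Since $s=1+d\,s_d(p^*)\ge2s_d(p^*)$, we have $\pen(p^*,q)\le\tau_n/\sqrt2\le3\tau_n/4$. If $\hp>p^*$, then $\pen(\hp,q)\ge\tau_n$ and $\hL(\hp)\ge\hL(\infty)$, so \eqref{eq:basic} yields
\[
\hL(p^*)-\hL(\infty)\ge\tau_n/4=L(p^*)-L(\infty)+\tau_n/4.
\]
By Lemma~\ref{lem:tail} with $t=\tau_n/4$, this event has probability at most
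\[
e^{-n\tau_n^2/(32r^2C^2)}=e^{-\kappa n^{1-2\rho}}.
\]

\medskip\noindent\textbf{Step 2: Underestimation.}
This case is empty if $p^*=0$. If $\hp<p^*$, then $\hL(\hp)\ge\hL(p^*-1)$, so \eqref{eq:basic} yields
\[
\hL(p^*)-\hL(p^*-1)\ge-\tau_n\ge-\Delta/2=L(p^*)-L(p^*-1)+\Delta/2.
\]
By Lemma~\ref{lem:tail} with $t=\Delta/2\ge\tau_n/4$, this event has probability at most $e^{-n\Delta^2/(8r^2C^2)}\le e^{-\kappa n^{1-2\rho}}$. Part~(1) is proved.

\medskip\noindent\textbf{Step 3: The original constants.}
Let $n\ge n^*$. Keeping one term at a time from the product in \eqref{eq:nstar}, and using $s\ge d^{p^*+1}$, we get
\[
n^\rho\ge\frac{2A\sqrt s}{\Delta},
\qquad
n^{1/2-\rho}\ge\frac{432\sqrt{2\pi}\,rC}{A}\ge\frac{4rC}{A\sqrt s}.
\]
These are the two inequalities in \eqref{eq:cond}. Moreover,
\[
c_2\le c_0\le\frac{A^2}{256\cdot36\,r^2C^2}=\frac{\kappa}{288\,s}.
\]
If $p^*\ge1$, then $c_1\ge2$, and part~(2) follows from part~(1). If $p^*=0$, only Step~1 contributes. Since $\kappa\ge c_0s+c_2$, $n^{1-2\rho}\ge1$ and $c_1\ge e^{-c_0s}$, we again obtain
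\[
\Prob(\hp\ne p^*)\le e^{-c_0s}\,e^{-c_2n^{1-2\rho}}\le c_1e^{-c_2n^{1-2\rho}}.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:risk}}
\label{app:risk}

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the data. We use two standard facts \citep[Lemmas~26.2 and~26.9]{ssbd2014}. Symmetrization states that, for i.i.d.\ $\xi_i$ and a countable, uniformly bounded class of measurable functions $f$,
\[
\E\sup_f\sum_i\bigl(\E f(\xi_i)-f(\xi_i)\bigr)\le2\,\E\sup_f\sum_i\epsilon_if(\xi_i).
\]
Contraction states that, for a bounded set $V\subset\mathbb R^n$ and $1$-Lipschitz functions $\phi_i$,
\[
\E\sup_{v\in V}\sum_i\epsilon_i\phi_i(v_i)\le\E\sup_{v\in V}\sum_i\epsilon_iv_i.
\]

\begin{proof}
The lower bound holds because $\Risk\ge L(\infty)=L(p^*)$ on $B_{\infty,r}$. Since $\ell(y,\cdot)$ is $1$-Lipschitz, the two facts, applied to rational $\bt$, give
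\[
\E\sup_{\bt\in B_{p^*,r}}\bigl(\Risk(\bt)-\hR(\bt)\bigr)
\le\frac{2r}{n}\,\E\Bigl\|\sum_i\epsilon_i\bm\Phi_i\Bigr\|
\le\frac{rC}{\sqrt n}.
\]
Hence, by Lemma~\ref{lem:bias},
\[
\E\,\Risk(\widehat{\bt}_{p^*})\le\E\hL(p^*)+\frac{rC}{\sqrt n}\le L(p^*)+\frac{rC}{\sqrt n}.
\]
By \eqref{eq:range}, $\Risk(\widehat{\bt}_{\hp})\le\Risk(\widehat{\bt}_{p^*})+\frac{rC}{2}\mathbf 1\{\hp\ne p^*\}$. Taking expectations gives the upper bound.
\end{proof}

\end{document}
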